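\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\dR}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\one}{\mathbf 1}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}
\title{How Many Performance Measures\\Does a No-Free-Lunch Theorem Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\renewcommand{\theenumi}{\alph{enumi}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{abstract}
By the non-uniform No-Free-Lunch theorem (NFL-theorem), all search
algorithms tie under \emph{every} performance measure if and only if
the distribution of target functions is invariant under permutations of
the search space. We show that a far weaker hypothesis gives the same
conclusion. On $n\ge7$ search points with $q<n$ cost-values, it is
enough that all algorithms meet \emph{one} fixed success criterion with
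the same probability. For $q\ge n$, no single mean performance is
enough. As the main result, we determine the exact number of fixed
measures whose means must tie to force an NFL-result, for all $n\ge3$,
all $q\ge2$, and all budgets $2\le m\le n$. For $m<n$ it is
$\lceil (q-1)/(m-1)\rceil$. The single criterion is also stable: if all
algorithms are within $\varepsilon$ of each other on it, then they are
within $54m^7\varepsilon$ on every measure with values in $[0,1]$,
however large the search space is.
\end{abstract}

\section{Introduction}

A search heuristic is usually judged by a few numbers, such as its
success rate or the mean of the best cost it finds. NFL-theorems
describe when such a comparison must end in a tie. Wolpert and Macready
\cite{wm} proved that it does if all target functions are equally
likely. Schumacher, Vose, and Whitley \cite{svw} identified the sets of
functions with the same property. Igel and Toussaint \cite{it}, and
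independently Streeter \cite{streeter} and English \cite{english},
settled the case of arbitrary distributions: all algorithms tie under
all performance measures exactly if permuting the search space leaves
the distribution unchanged.

The necessity of this condition rests on the words ``all performance
measures''. In \cite{it}, the measure that exposes a free lunch is
chosen after the distribution, and it rewards a single sequence of
cost-values. A measure chosen beforehand can miss the free lunch, as
the best value found sometimes does \cite{go}.

This raises three questions. Is there one measure whose mean reveals
every free lunch? If not, how many measures are needed? And does an
approximate tie in one measure imply an approximate tie in all others?
Section~\ref{prem:sec} fixes the scenario and recalls earlier results.
Section~\ref{lower:sec} gives lower bounds, and
sections~\ref{short:sec} and \ref{full:sec} give matching
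constructions. They are combined in section~\ref{main:sec} to the main
result, theorem~\ref{main:thm}, which answers the three questions.

\section{Preliminaries}\label{prem:sec}

Let $\X$ be a search space with $n\ge3$ points, let $\Y$ be a set of
$q\ge2$ cost-values, and let $p$ be a probability distribution on the
set $\F$ of all functions $f:\X\to\Y$. An \emph{algorithm} repeatedly
chooses an unvisited point, depending on the cost-values seen so far,
and evaluates $f$ there. The first $m$ cost-values observed by the
algorithm $a$ form the sequence $Y(f,m,a)\in\Y^m$. Throughout, the
\emph{budget} $m$ satisfies $2\le m\le n$, and
\begin{equation}
d=\min\{m-1,\,n-2\}\enspace.
\end{equation}
We write sequences of cost-values as words, so $y^j$ is the letter $y$
repeated $j$ times. The word an algorithm has observed determines the
points it has visited and the point it visits next. In particular,
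$f\mapsto Y(f,n,a)$ is a bijection from $\F$ to $\Y^n$ \cite{svw}.

A \emph{performance measure} is a map $c:\Y^m\to\dR$. Its mean under
$a$, and the largest difference between two algorithms, are
\begin{equation}
\E_a(c)=\sum_{f\in\F}p(f)\,c(Y(f,m,a))\enspace,\qquad
\Delta_p(c)=\max_{a,b}\big(\E_a(c)-\E_b(c)\big)\enspace.
\end{equation}
Randomized algorithms are mixtures of deterministic ones and do not
change $\Delta_p(c)$, so our algorithms are deterministic. A
\emph{success criterion} is a set $C\subseteq\Y^m$, and its measure is
the indicator $\one_C$. Let $\Delta_p^m$ be the maximum of
$\Delta_p(c)$ over all $c:\Y^m\to[0,1]$. We say that \emph{NFL holds at
budget $m$} if $\Delta_p^m=0$, that is, if the distribution of
$Y(f,m,a)$ does not depend on $a$.

The \emph{histogram} of a function or a word counts how often each
cost-value occurs in it. We write $h_f$ for the histogram of $f$, $B_h$
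for the set of functions with histogram $h$, and $\kappa(h)$ for the
number of different values occurring in $h$. The distribution $p$ is
\emph{block uniform} if it is constant on each $B_h$. With the
Kronecker symbol $\delta$, the result to be improved is the following.

\begin{theorem}[non-uniform sharpened NFL \protect\cite{it}]\label{it:thm}
The equation
\begin{equation}\label{it:eq}
\sum_{f\in\F}p(f)\,\delta(k,c(Y(f,m,a)))=
\sum_{f\in\F}p(f)\,\delta(k,c(Y(f,m,b)))
\end{equation}
holds for all algorithms $a,b$, all $m$, all $k\in\dR$, and all
performance measures $c$ iff $p$ is block uniform.
\end{theorem}

In short, $\Delta_p^n=0$ iff $p$ is block uniform. In probability
theory, the sufficiency is known as predictable sampling of
exchangeable sequences \cite{kallenberg}.

Later work has treated continuous search spaces \cite{at,abcf} and has
restricted the algorithms or the measures. Whitley and Rowe \cite{wr}
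and Joyce and Herrmann \cite{jh} construct small sets of functions on
which given algorithms tie, the latter for given measures. Griffiths
and Orponen \cite{go} relate ties in the best value found to block
designs, and obtain such ties without block uniformity. Everitt,
Lattimore, and Hutter \cite{elh} study the condition $\Delta_p(c)=0$
for a fixed measure $c$. They observe that non-adaptive algorithms
suffice in theorem~\ref{it:thm}, whereas a fixed measure may call for
adaptive ones. These works show that restricting the measures can
weaken the NFL property. We ask how far the measures can be restricted
without weakening it.

\begin{definition}
The measures $c_1,\dots,c_r:\Y^m\to\dR$ are \emph{decisive} if, for
every distribution $p$,
\begin{equation}
\Delta_p(c_1)=\dots=\Delta_p(c_r)=0\quad\Rightarrow\quad\Delta_p^m=0\enspace.
\end{equation}
The smallest $r$ for which such measures exist is denoted by $R(n,q,m)$.
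\end{definition}

Each pair $(c,k)$ in (\ref{it:eq}) compares one mean, so $R$ counts
the numbers that have to be compared per algorithm. The proof of
theorem~\ref{it:thm} uses the indicators of single words and gives
$R(n,q,n)\le q^n$. One injective measure with all its values $k$
amounts to the same $q^n$ comparisons.

Two quantities will appear for $m=n$. The first is the number of words
of length at most $n-2$, including the empty word:
\begin{equation}
S=1+q+\dots+q^{n-2}\enspace.
\end{equation}
The second is a sum over the histograms of functions in $\F$:
\begin{equation}
N=\sum_h(\kappa(h)-1)=q\binom{n+q-2}{n-1}-\binom{n+q-1}{n}
=(n-1)\binom{n+q-2}{n}\enspace.
\end{equation}
Finally, for $y\ne u$ the \emph{needle function} $e^x_{y,u}$ has the
value $u$ at $x$ and the value $y$ elsewhere. Its histogram is called a
needle histogram.

\section{Free Lunches That Few Measures Miss}\label{lower:sec}

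For any $\mu:\F\to\dR$ and small $\varepsilon>0$ there is a
distribution $p$ proportional to $1+\varepsilon\mu$. By
theorem~\ref{it:thm}, the differences $\E_a(c)-\E_b(c)$ under $p$ are a
fixed positive multiple of those computed with $\mu$ in place of $p$.
Decisiveness may therefore be tested on arbitrary real weights $\mu$.

\begin{theorem}\label{lower:thm}
We have $R(n,q,m)\ge(q-1)/d$ and $R(n,q,n)\ge N/S$.
\end{theorem}

\begin{proof}
Fix measures $c_1,\dots,c_r$ and a point $x\in\X$.

For the first bound, give $e^x_{y,u}$ the weight $\alpha_{y,u}$ and all
other functions the weight zero. Let $v^t_{y,u}$ consist of the first
$m$ letters of $y^{t-1}uy^{n-t}$. Then $v^t_{y,u}=v^{d+2}_{y,u}$ for
$d+2\le t\le n$. If an algorithm visits $x$ at time $t_y$ on the
constant function $y$, it observes $v^{t_y}_{y,u}$ on $e^x_{y,u}$.
Either all $t_y$ equal $1$ or none does. Hence all algorithms tie in
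$c_i$ provided that
\begin{align*}
\sum_{y}\sum_{u\ne y}\alpha_{y,u}\big(c_i(v^1_{y,u})-c_i(v^{d+2}_{y,u})\big)&=0\enspace,\\
\sum_{u\ne y}\alpha_{y,u}\big(c_i(v^t_{y,u})-c_i(v^{d+2}_{y,u})\big)&=0
\qquad(y\in\Y,\ 2\le t\le d+1)\enspace.
\end{align*}
These are $r(qd+1)$ equations in $q(q-1)$ unknowns. If $r<(q-1)/d$,
then $rd\le q-2$, so $r(qd+1)\le(q+1)(q-2)<q(q-1)$. Thus there is a
solution with some $\alpha_{y,u}\ne0$. The word $uy^{m-1}$ then has
weight $\alpha_{y,u}$ for an algorithm that visits $x$ first, and
weight zero for one that visits $x$ at time $n$. So the measures are
not decisive.

For the second bound, let $m=n$ and $\mu(f)=\beta(h_f,f(x))$, with one
unknown $\beta(h,y)$ for each histogram $h$ and each value $y$
occurring in it. Among these weights, the block uniform ones form a
subspace of codimension $N$. For a word $w$ of length $j\le n-1$ put
\begin{equation}
L_{i,w}(\beta)=\sum_{v\in\Y^n\text{ with prefix }w}
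c_i(v)\big(\beta(h_v,v_{j+1})-\beta(h_v,v_n)\big)\enspace.
\end{equation}
Every $v\in\Y^n$ has exactly one prefix after which a given algorithm
$a$ visits $x$. Therefore
\begin{equation}
\E_a(c_i)=\sum_{v\in\Y^n}c_i(v)\,\beta(h_v,v_n)
+\sum_{w:\ a\text{ visits $x$ right after }w}L_{i,w}(\beta)\enspace.
\end{equation}
The first sum does not depend on $a$, and $L_{i,w}=0$ if $j=n-1$. So
the $rS$ equations $L_{i,w}(\beta)=0$ with $j\le n-2$ force a tie in
all $c_i$. If $rS<N$, they have a solution that is not block uniform.
\qed
\end{proof}

\section{Runs with a Limited Budget}\label{short:sec}

In this section $m<n$, so $d=m-1$. We first reduce the comparison of
arbitrary algorithms to the choice of the last point.

A \emph{fork} consists of an algorithm $a$ and, for each $w\in\Y^d$,
two points $x_w,x'_w$ (possibly equal) that are unvisited when $a$ has
observed $w$. For $u\in\Y$ let
\begin{equation}
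D(w,u)=\Pr[Y(f,d,a)=w,\,f(x_w)=u]-\Pr[Y(f,d,a)=w,\,f(x'_w)=u]\enspace,
\end{equation}
where $f$ is drawn from $p$. Note that $\sum_uD(w,u)=0$. Let $\Lambda$
be the maximum of $\sum_{w,u}|D(w,u)|$ over all forks. The next lemma
adapts the hybrid argument behind Yao's next-bit test \cite{yao}.

\begin{lemma}\label{hybrid:lem}
$\Delta_p^m\le3m\Lambda$.
\end{lemma}

\begin{proof}
Fix an enumeration $\pi_0$ of $\X$, and let $a$ be any algorithm. For
$j=1,\dots,m$, obtain $\pi_j$ from $\pi_{j-1}$ by exchanging the $j$-th
entry with the $j$-th point visited by $a$. Then $\pi_j$ begins with
the first $j$ points of $a$ and depends only on the first $j-1$
cost-values. Let $a_j$ be the algorithm that evaluates the first $m$
entries of $\pi_j$. Thus $a_m=a$, and $a_0$ does not depend on $a$.

The algorithms $a_{j-1}$ and $a_j$ agree for $j-1$ steps. Afterwards
each follows a list of points that is determined by these steps. The
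two lists are equal, differ in one entry, or differ by an exchange of
two entries. Since $m<n$, a spare point is available, and with it an
exchange can be carried out by three replacements of one entry. So we
get from $a_{j-1}$ to $a_j$ in three stages, each of which changes at
most one entry of each list.

The $\ell_1$-distance between the distributions of the observed word
before and after a stage equals $\sum_{w,u}|D(w,u)|$ for a fork, namely
the one that makes the $j-1$ common steps and then evaluates the $m-j$
unchanged entries. Hence the distributions under $a$ and $a_0$ have
distance at most $3m\Lambda$. Under any two algorithms they have
distance at most $6m\Lambda$, and the means of a measure with values in
$[0,1]$ differ by at most half of this.
\qed
\end{proof}

In its last step, a measure tests only one linear combination of the
numbers $D(w,u)$ for each $w$. To reach the others, we present the
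letters of $w$ in a different order. An adaptive algorithm cannot
simply be reordered, because it needs the earlier values to find the
later points. It can, however, postpone an evaluation whose result it
has guessed.

A \emph{schedule} $\sigma$ consists of a set $G\subseteq\{1,\dots,d\}$,
a guess in $\Y$ for each position in $G$, and an ordering of
$\{1,\dots,d\}$ in which every position $i$ comes after all positions
$j<i$ with $j\notin G$. For $w\in\Y^d$, let $\sigma w$ be $w$ read in
this order. The schedule \emph{applies} to $w$ if $w$ agrees with the
guesses.

\begin{lemma}\label{schedule:lem}
\begin{enumerate}
\item For every fork and every schedule $\sigma$ there is a fork whose
differences $D^\sigma$ satisfy $D^\sigma(\sigma w,u)=D(w,u)$ for all
$u$ and all $w$ to which $\sigma$ applies.
\item There are a coloring $\gamma$ of the non-constant words in $\Y^d$
with the colors $1,\dots,d$ and a set of $K\le3q^3d+2qd^2$ schedules
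with the following property. For every non-constant $w$ and every color
$j$, one of these schedules applies to $w$ and gives
$\gamma(\sigma w)=j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w^*$ be $w$ with the positions in $G$ overwritten by the
guesses. While observing $\sigma w$, the new algorithm visits, in the
order of $\sigma$, the points that the old one visits on $w^*$. Its two
final points are $x_{w^*}$ and $x'_{w^*}$. This is possible because the
$i$-th old point depends only on $w^*_1,\dots,w^*_{i-1}$, and each of
these letters is guessed or already observed when the point is needed.
If $w^*=w$, both forks refer to the same events.

(b) We use the following schedules.
\begin{itemize}
\item[(i)] The first $i\le3$ positions are guessed. Positions
$1,\dots,i-1$ go to the end, and position $i$ is inserted anywhere
among $i+1,\dots,d$.
\item[(ii)] One position is guessed and postponed by any amount.
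\item[(iii)] The first $\ell<d$ positions receive one common guess.
Position $1$ goes to the end, and position $\ell+1$ moves forward past
any number of the positions $2,\dots,\ell$.
\end{itemize}
There are at most $3q^3d$, $qd^2$, and $qd^2$ of them, respectively.

For each histogram of a non-constant word in $\Y^d$ fix a set
$T\subset\Y$ as follows. If some letter occurs at least $d/3$ times,
$T$ consists of one such letter. Otherwise, collect letters until they
fill at least $d/3$ positions; they then fill fewer than $2d/3$. Let
$\gamma(w)$ be the number of pairs $i<j$ with $w_i\in T$ and
$w_j\notin T$, taken modulo $d$. (This is a checksum of the
Varshamov--Tenengolts type \cite{vt}.)

Fix a non-constant $w$. Call a letter \emph{like} if it lies on the
same side of the partition $\{T,\Y\setminus T\}$ as $w_1$, and
\emph{unlike} otherwise. Suppose that $w$ has $A$ like and $B=d-A\ge1$
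unlike letters and begins with exactly $\ell$ like ones. For a
rearrangement of $w$, let $J$ count the pairs in which an unlike letter
precedes a like one. On these rearrangements, either
$\gamma\equiv J$ throughout or $\gamma\equiv AB-J$ throughout. It thus
suffices to change $J$ by each of the $d$ consecutive amounts
$-(A-\ell),\dots,B+\ell-1$.

Postponing position $\ell+1$ by (ii) gives the amounts
$-(A-\ell),\dots,0$. If $B\ge d/3$, then (i) gives
$0,\dots,\min\{\ell,3\}B$. This is enough, because
$\ell B\ge B+\ell-1$ and $3B\ge d\ge B+\ell$. If $B<d/3$, then
$T=\{w_1\}$ by the choice of $T$, so the first $\ell$ letters are
equal. Now (ii), applied to position $1$, gives $0,\dots,B$, and (iii)
gives $B,\dots,B+\ell-1$.
\qed
\end{proof}

\begin{theorem}\label{short:thm}
Let $m<n$ and $r=\lceil(q-1)/(m-1)\rceil$. There are measures
$c_1,\dots,c_r:\Y^m\to\{0,1\}$, independent of $\X$, such that for
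every $p$
\begin{equation}
\Delta_p^m\le6mq^2(1+2rK)\max_i\Delta_p(c_i)\enspace.
\end{equation}
\end{theorem}

\begin{proof}
For each $y\in\Y$ choose a surjection
$\varphi_y:\{1,\dots,r\}\times\{1,\dots,d\}\to\Y\setminus\{y\}$, and
fix $y_0\in\Y$. We require two properties of $c_i$. First, for
non-constant $w\in\Y^d$, the map $u\mapsto c_i(wu)$ is the indicator of
the letter $\varphi_{y_0}(i,\gamma(w))$ or one minus this indicator.
Second,
\begin{equation}\label{needle:eq}
c_i(y^juy^{d-j})=\delta(u,\varphi_y(i,j))
\qquad(y,u\in\Y,\ 1\le j\le d)\enspace.
\end{equation}
Both can be met. The case $j=d$ of (\ref{needle:eq}) defines $c_i(wu)$
for constant $w$. It gives $c_i(y^m)=0$, as the cases with $u=y$
demand. Each remaining case prescribes $c_i(ww_1)$ for the non-constant
word $w=y^juy^{d-j-1}$. This word determines $y$, $j$, and $u$, so it
is subject to only one prescription, which we meet by choosing between
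the indicator and its complement.

Let $\eta=\max_i\Delta_p(c_i)$. Given a fork, compare the algorithm
that ends with the point among $x_w,x'_w$ giving the larger mean of
$c_i$ with the algorithm that ends with the other point. This yields
$\sum_w|\sum_uc_i(wu)D(w,u)|\le\eta$. Since $\sum_uD(w,u)=0$, we obtain
\begin{equation}\label{color:eq}
\sum_{w\text{ non-constant}}\big|D\big(w,\varphi_{y_0}(i,\gamma(w))\big)\big|\le\eta\enspace.
\end{equation}
Apply (\ref{color:eq}) to $D^\sigma$ for each of the $K$ schedules and
each $i$. By lemma~\ref{schedule:lem}, the terms $|D(w,u)|$ with $w$
non-constant and $u\ne y_0$ all occur in these $rK$ sums, in different
places. The term with $u=y_0$ is at most the sum of the other terms
with the same $w$. Hence every fork satisfies
\begin{equation}\label{nonconst:eq}
\sum_{w\text{ non-constant}}\ \sum_u|D(w,u)|\le2rK\eta\enspace.
\end{equation}

Now let $w=y^d$. Let $z_1,\dots,z_d$ be the points that the fork visits
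on $w$, and let $x=x_w$ and $x'=x'_w$. Denote by $D^\circ$ the
differences of the fork that uses these points whatever it observes.
Then $D^\circ(y^d,u)=D(y^d,u)$. Compare the algorithm that evaluates
$z_1,\dots,z_j,x,z_{j+1},\dots,z_d$ with the one that does the same,
except that it takes $x'$ instead of $x$ after observing $y^j$. Their
means of $c_i$ differ by
\begin{equation}
\sum_{v\in\Y^{d-j}}\sum_uc_i(y^juv)\,D^\circ(y^jv,u)\enspace.
\end{equation}
By (\ref{needle:eq}), the word $v=y^{d-j}$ contributes
$D(y^d,\varphi_y(i,j))$. For all other $v$ the word $y^jv$ is
non-constant, so (\ref{nonconst:eq}) applies to them. Thus
$|D(y^d,u)|\le(1+2rK)\eta$ for all $u\ne y$. Bounding the term with
$u=y$ by the sum of the others, we arrive at
\[
\Lambda\le2rK\eta+2q(q-1)(1+2rK)\eta\le2q^2(1+2rK)\eta\enspace.
\]
Lemma~\ref{hybrid:lem} completes the proof.
\qed
\end{proof}

\section{Exhaustive Runs}\label{full:sec}

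In this section $m=n$, so $d=n-2$. There is no spare point, and the
last point of a run is forced. We therefore work with exchanges of
values.

To each histogram $h$ of a function we attach the complete graph on the
$\kappa(h)$ values occurring in $h$. Its \emph{edges} are written
$(h,\{y,u\})$. A choice of one spanning tree for each $h$ has $N$ edges
in total. A word $w$ of length at most $d$ \emph{reaches} the edge
$(h,\{y,u\})$ if, for one of the two ways of naming its ends, $h$ is
the histogram of $wuy^s$, where $s=n-1-|w|\ge1$. We shall see that a
measure can test one edge at each of these $S$ words. The task is to
share out spanning trees among the words.

Choose in each $h$ a most frequent value as its \emph{root}. The edges
$(h,\{y,u\})$ in which $y$ is the root are called \emph{star edges};
they form spanning trees. If $h$ is not a needle histogram, the
\emph{remainder} of such an edge is the histogram $W$ of length $d$
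left after removing one $y$ and one $u$ from $h$. Let $M(W)$ be the
number of words with histogram $W$.

\begin{lemma}\label{load:lem}
Let $d\ge2$ and $r\ge(q-1)/d$. Every remainder $W$ has at least two
different letters and belongs to at most $\binom q2$ star edges. If $W$
has a repeated letter and is not of the form $yyz$ or $yyzz$, then it
belongs to at most $rM(W)$ star edges.
\end{lemma}

\begin{proof}
If $W$ consisted of $d\ge2$ copies of one letter, this letter would be
the root and $h$ would be a needle histogram. The pair $\{y,u\}$ and
$W$ determine the edge, which gives the bound $\binom q2$.

Let $W$ have a repeated letter. The root $y$ of an edge with remainder
$W$ satisfies $W(y)\ge\max W-1\ge1$. If $\lambda$ letters have this
property, there are at most $\lambda(q-1)\le\lambda rd$ such edges. So
it suffices to show $M(W)\ge\lambda d$. If $W$ has at least three
different letters, then $M(W)\ge d(d-1)$ and $\lambda\le d-1$. If it
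has two and $\lambda=1$, then $M(W)\ge d$. If it has two and
$\lambda=2$, their multiplicities differ by at most one. Outside the
two excluded forms, this means $d\ge5$ and $M(W)\ge\binom d2\ge2d$.
\qed
\end{proof}

We use Rado's theorem in its defect form \cite{rado,perfect}. Let
$(A_j)_{j\in J}$ be a finite family of subsets of a matroid with rank
function $\rk$. Then $N$ members of the family have distinct
representatives forming an independent set iff
$\rk(\bigcup_{j\in J'}A_j)+|J\setminus J'|\ge N$ for all
$J'\subseteq J$.

\begin{lemma}\label{trees:lem}
Let $r$ be an integer with $r\ge(q-1)/d$ and $r\ge N/S$. Then one can
choose a spanning tree for each histogram, and assign each tree edge to
a word that reaches it, so that no word receives more than $r$ edges.
\end{lemma}

\begin{proof}
Consider the matroid whose independent sets are the forests in the
disjoint union of our complete graphs. For a set $Z$ of words of length
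at most $d$, let $\rk(Z)$ be the rank of the set of edges they reach.
By Rado's theorem, with $r$ copies of each word, we have to show that
\begin{equation}
\Phi(Z)=\rk(Z)+r(S-|Z|)\ge N\qquad\text{for all }Z\enspace.
\end{equation}
The function $\Phi$ is submodular, so the union of its minimizers is a
minimizer. Let $Z$ be this union. It is invariant under permutations of
$\Y$. The set $I$ of words of length $d$ without repeated letters is
empty or a single orbit of these permutations. Hence $I\subseteq Z$ or
$I\cap Z=\emptyset$.

\smallskip\noindent
\emph{Case 1: $I\subseteq Z$, or $d\ge3$ and $\binom q2\le r\,d!$.}
We spread a unit weight from each star edge over words that reach it,
so that each word outside $Z$ carries at most $r$. Then at most
$r(S-|Z|)$ of the $N$ star edges are not reached from $Z$, which gives
$\Phi(Z)\ge N$.

The $q-1$ edges of needle histograms with root $y$ are spread evenly
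over $y,y^2,\dots,y^d$. Each of these words carries $(q-1)/d\le r$.
Every other star edge is spread evenly over the words whose histogram
is its remainder. For $d=1$, all words used lie in $I\subseteq Z$. For
$d\ge2$, lemma~\ref{load:lem} gives the claim, except for two forms of
remainder. For these we also use non-constant words of length $d-1$,
which carry no weight so far.

Let $d=4$ and $W=yyzz$. At most $q-1\le4r$ of its edges have root $y$,
and they are also reached by the three arrangements of $yzz$. Spread
them over these and three of the six arrangements of $W$. Treat the
root $z$ likewise, using the other three arrangements of $W$.

Let $d=3$ and $W=yyz$. For each pair $\{y,z\}$, divide the roots of the
$q-2$ histograms $yyzzu$ with $u\notin\{y,z\}$ as evenly as possible
between $y$ and $z$. Then $W$ belongs to $q-1$ edges with root $y$ and
to at most $\lceil(q-2)/2\rceil$ edges with root $z$. The former are
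also reached by the word $yz$. So the total weight, at most
$\lceil(3q-4)/2\rceil$, can be spread evenly over $yz$ and the three
arrangements of $W$. It remains to check that $3q-4\le8r$. For $q\le5$
this follows from $r\ge\lceil(q-1)/3\rceil$. For $q\ge6$ we have
\[
r\ge\frac NS=\frac{(q-1)q(q+2)(q+3)}{30(q^2+1)}
\ge\frac{(q-1)(q+5)}{30}\ge\frac{3q-4}8\enspace.
\]

\smallskip\noindent
\emph{Case 2: $I\cap Z=\emptyset$ and $Q:=\prod_{i=2}^d(1+i/q)\le2$.}
Each of the $q(q-1)|Z|$ triples $(w,y,u)$ with $w\in Z$ and $y\ne u$
yields an edge through the word $wuy^s$. We claim that an edge
$(h,\{y,u\})$ arises from at most $n\,d!/\kappa(h)$ triples.

Put $t=n-\kappa(h)$. For $s=1$ the word $w$ has a repeated letter, so
there are at most $d!/2$ words for each of the two namings of the ends.
For $s\ge2$ there are $h(y)+h(u)-2\le t$ choices of the naming and of
$s$, each with at most $(d-1)!$ words. The total is at most
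$(d-1)!\,(d+t)$. Since $(d+t)(n-t)=dn+t(2-t)$, this proves the claim
for $t\ne1$. For $t=1$, triples with $s\ge2$ exist only if the repeated
value of $h$ is $y$ or $u$. In that event the words with $s=1$ lie in
$I$ and do not count. So the total is at most $d!$, and the claim holds
again.

A graph with $e$ edges on $\kappa$ vertices has rank at least
$2e/\kappa$, because a component with $j$ vertices has at most
$\kappa(j-1)/2$ edges. Consequently,
$\rk(Z)\ge2q(q-1)|Z|/(n\,d!)$. On the other hand, $S\ge q^{d-1}(q+1)$
gives
\[
\frac NS=\frac{(q-1)q(q+1)\cdots(q+d)}{n\,d!\,S}
\le\frac{q(q-1)\,Q}{n\,d!}\enspace.
\]
Thus $\rk(Z)\ge|Z|N/S$, and $r\ge N/S$ implies $\Phi(Z)\ge N$.

\smallskip\noindent
\emph{One of the two cases occurs.}
We may assume $I\cap Z=\emptyset$. If $d\le2$, then $Q\le2$. Let
$d\ge3$. If $q\le2(d-1)!$, then $\binom q2\le(d-1)!\,(q-1)\le r\,d!$.
The bound $\binom q2\le r\,d!$ also holds for $d=3$ and $q=5$, where
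$r\ge2$. For $d=3$ and $q\ge6$ we have $Q\le\frac43\cdot\frac32=2$. For
$d=4$ and $q\ge13$ we have $Q\le15\cdot16\cdot17/13^3<2$. For $d\ge5$
and $q>2(d-1)!$ we have
\[
\ln Q\le\frac{(d+2)(d-1)}{2q}\le\frac{d+2}{4(d-2)!}\le\frac7{24}<\ln2\enspace.
\]
This covers all values of $d$ and $q$.
\qed
\end{proof}

\begin{theorem}\label{full:thm}
If the integer $r$ satisfies $r\ge(q-1)/(n-2)$ and $r\ge N/S$, then
$R(n,q,n)\le r$.
\end{theorem}

\begin{proof}
By lemma~\ref{trees:lem}, we can give each tree edge its own pair
$(i,w)$, where $1\le i\le r$ and $w$ reaches the edge. Write the edge
as $(h,\{y,u\})$ so that $h$ is the histogram of $wuy^s$. Its
\emph{test} is the measure
\begin{equation}
v\mapsto(s+1)\,\one[v=wuy^s]-\one[v\text{ has prefix $w$ and histogram }h]\enspace.
\end{equation}
Let $c_i$ be the sum of the tests of the edges with first index $i$.

Suppose that an algorithm, after observing $w$, has the set $U$ of
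unvisited points and continues with $x\in U$. For $z\in U$, let $f_z$
be the function that produces $w$ and has the value $u$ at $z$ and the
value $y$ on the rest of $U$. The mean of the test is
\begin{equation}\label{test:eq}
(s+1)\,p(f_x)-\sum_{z\in U}p(f_z)\enspace.
\end{equation}
It depends only on the first $|w|+1$ points visited along $w$. Call the
edge \emph{balanced} if, for every $f\in B_h$, exchanging a value $y$
with a value $u$ leaves $p(f)$ unchanged. For a balanced edge,
(\ref{test:eq}) is zero under every algorithm, as $|U|=s+1$.

Assume $\Delta_p(c_i)=0$ for all $i$. We show by downward induction on
$|w|$ that all tree edges are balanced. Take the edge belonging to
$(i,w)$, a function $f\in B_h$, and points with $f(x)=u$ and $f(x')=y$.
Let $g$ arise from $f$ by exchanging these two values. Let $a$ follow a
fixed enumeration of $\X$ on which $f$ reads $wuy^s$, with $x$ and $x'$
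in positions $|w|+1$ and $|w|+2$. Let $b$ do the same, except that it
exchanges $x$ and $x'$ after observing $w$.

The tests in $c_i$ that belong to longer words have mean zero by
induction. For a word $w'\ne w$ with $|w'|\le|w|$, both algorithms
visit the same first $|w'|+1$ points along $w'$, so its test has the
same mean under both. Hence
\[
0=\E_a(c_i)-\E_b(c_i)=(s+1)\big(p(f)-p(g)\big)\enspace,
\]
and the edge is balanced.

If $(h,\{u,y\})$ and $(h,\{y,u'\})$ are balanced, so is $(h,\{u,u'\})$,
by the exchanges
\begin{equation}\label{three:eq}
(u,u',y)\to(y,u',u)\to(u',y,u)\to(u',u,y)\enspace.
\end{equation}
As the trees are spanning, all edges are balanced. So $p$ is block
uniform, and theorem~\ref{it:thm} gives $\Delta_p^n=0$.
\qed
\end{proof}

When $q<n$, there is enough room to make the measure two-valued and
stable.

\begin{theorem}\label{stable:thm}
Let $n\ge7$ and $q<n$. There is a set $C\subseteq\Y^n$ such that for
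every $p$
\begin{equation}
\Delta_p^n\le\|p-\bar p\|_1\le4n^7\,\Delta_p(\one_C)\enspace,
\end{equation}
where $\bar p$ is obtained by averaging $p$ over each $B_h$.
\end{theorem}

\begin{proof}
The first inequality holds because all algorithms tie under $\bar p$.

We have $d\ge5$, $q-1\le d$, and $\binom q2\le d!$. By
lemma~\ref{load:lem} with $r=1$, each remainder $W$ belongs to
$e\le\min\{M(W),\binom q2\}$ star edges. Allot the words with histogram
$W$ to these edges as evenly as possible. Each edge receives at least
$\lfloor M(W)/e\rfloor\ge M(W)/q^2$ words. Choose surjections
$\varphi_y:\{1,\dots,d\}\to\Y\setminus\{y\}$. Let $C$ consist of
\begin{itemize}
\item the words $wuy$, where $w$ is allotted to the star edge
$(h,\{y,u\})$ with root $y$, and
\item the words $y^j\varphi_y(j)\,y^{n-1-j}$, where $y\in\Y$ and
$1\le j\le d$.
\end{itemize}
Put $\eta=\Delta_p(\one_C)$. Write $p=p'+p''$, where $p''$ is the
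restriction of $p$ to the needle functions, and define $\bar p'$ and
$\bar p''$ in the same way as $\bar p$.

We begin with $p'$. Let $\tau$ be the transposition of two points
$x,x'$, and fix an order of the other points. Let $f_{w,u,y}$ read $w$
on these points and have the values $u$ at $x$ and $y$ at $x'$. An
algorithm may choose the order of $x$ and $x'$ after observing $w$.
Therefore
\[
\sum_{w\in\Y^d}\Big|\sum_{u\ne y}\one_C(wuy)
\big(p(f_{w,u,y})-p(f_{w,u,y}\circ\tau)\big)\Big|\le\eta\enspace.
\]
For an allotted word $w$, only one pair $u\ne y$ has $wuy\in C$,
because a word of the second kind either ends in two equal letters or
begins with $d$ equal letters. Now average over all orders of the other
points. This gives
\begin{equation}\label{root:eq}
\sum_{f:\ f(x')\text{ is the root of }h_f}
|p'(f)-p'(f\circ\tau)|\le q^2\eta\enspace,
\end{equation}
since each $f$ with a nonzero term reads a word allotted to
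$(h_f,\{f(x'),f(x)\})$ in at least a fraction $1/q^2$ of the orders.

If neither $f(x)$ nor $f(x')$ is the root, take one of the other $n-2$
points at which $f$ equals the root and use (\ref{three:eq}). Each of
the three exchanges is covered by (\ref{root:eq}) for some pair of
points. Hence
\[
\sum_f|p'(f)-p'(f\circ\tau)|\le\big(2+3(n-2)\big)q^2\eta\le3nq^2\eta\enspace.
\]
Every permutation of $\X$ is a product of fewer than $n$
transpositions. Averaging over all permutations yields
$\|p'-\bar p'\|_1\le\theta$ with $\theta=3n^2q^2\eta$. In particular,
$p'$ contributes at most $\theta$ in absolute value to any difference
$\E_a(\one_C)-\E_b(\one_C)$.

We turn to $p''$. Let $u=\varphi_y(j)$ and $x\ne x'$. Let $a$ follow a
fixed enumeration with $x$ in position $j+1$ and $x'$ in position $n$.
Let $b$ do the same, except that it exchanges $x$ and $x'$ after
observing $y^j$. The only needle functions on which $a$ and $b$ observe
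different words are $e^x_{y,u'}$ and $e^{x'}_{y,u'}$ with $u'\ne y$.
Among the words observed on them, only $y^juy^{n-1-j}$ lies in $C$. It
follows that $|p(e^x_{y,u})-p(e^{x'}_{y,u})|\le\eta+\theta$. There are
$nq(q-1)$ needle functions, so
$\|p''-\bar p''\|_1\le nq(q-1)(\eta+\theta)$. Altogether,
$\|p-\bar p\|_1\le nq^2(\eta+\theta)\le4n^7\eta$.
\qed
\end{proof}

\section{An NFL-theorem for Fixed Performance Measures}\label{main:sec}

The preceding bounds meet for all values of the parameters.

\begin{theorem}[non-uniform NFL with fewest measures]\label{main:thm}
Let $n\ge3$, $q\ge2$, and $2\le m\le n$.
\begin{enumerate}
\item The smallest number of fixed measures whose means must tie to
force NFL at budget $m<n$ is
\begin{equation}
R(n,q,m)=\left\lceil\frac{q-1}{m-1}\right\rceil\enspace.
\end{equation}
The smallest number whose means must tie to force block uniformity is
\begin{equation}\label{main:eq}
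R(n,q,n)=\max\left\{\left\lceil\frac{q-1}{n-2}\right\rceil,\
\left\lceil\frac{(n-1)\binom{n+q-2}{n}}{1+q+\dots+q^{n-2}}\right\rceil\right\}\enspace.
\end{equation}
\item Lebesgue-almost every tuple of $R(n,q,m)$ measures is decisive.
\item Suppose that $q\le m<n$, or that $q<m=n$ and $n\ge7$. Then there
is one success criterion $C\subseteq\Y^m$ such that, for every
distribution $p$ and every measure $c:\Y^m\to[0,1]$,
\begin{equation}\label{stable:eq}
\Delta_p(c)\le54\,m^7\,\Delta_p(\one_C)\enspace.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bounds are theorem~\ref{lower:thm}. The upper bounds are
theorems~\ref{short:thm} and \ref{full:thm}.

(b) The weights $\mu:\F\to\dR$ under which all algorithms tie in
$c_1,\dots,c_r$ form the kernel of a matrix whose entries are linear in
the values of the $c_i$. This kernel contains the space $V$ of weights
under which all algorithms tie in every measure. The measures are
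decisive iff the kernel equals $V$, that is, iff the rank attains its
upper bound $q^n-\dim V$. For $r=R(n,q,m)$, some minor of this order is
therefore a nonzero polynomial in the values of the $c_i$. It vanishes
only on a null set.

(c) For $m=n$, use theorem~\ref{stable:thm}. For $q\le m<n$, use
theorem~\ref{short:thm} with $r=1$ and $K\le3m^4+2m^3\le4m^4$, which
gives the factor $6m^3(1+8m^4)\le54m^7$.
\qed
\end{proof}

Part (a) contains the necessity statement of theorem~\ref{it:thm},
since a tie in all measures includes a tie in the decisive ones. By
part (c), for $n\ge7$ and $q<n$ it suffices to assume (\ref{it:eq}) for
$m=n$, $k=1$, and the one measure $c=\one_C$. The restrictions on $q$
in (c) cannot be relaxed. Beyond them $R\ge2$, so no single real-valued
measure satisfies (\ref{stable:eq}) with any finite factor. We do not
claim that the exponent $7$ is optimal.

\begin{example}
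Let $\X=\{0,1\}^2$ and $m=n=4$. With two cost-values, one measure is
decisive. With three, $N=15$ and $S=13$, so two measures are needed.
Table~\ref{R:tab} lists further values. Together with part (c), it
shows that for $n\ge5$ one measure forces block uniformity iff $q<n$.
For fixed $n$ and $q\to\infty$, the second term in (\ref{main:eq})
dominates, and $R(n,q,n)\sim(n-1)q^2/n!$.
\end{example}

\begin{table}[ht]
\caption{\label{R:tab}The number $R(n,q,n)$ of means needed to force
block uniformity.}
\centering
\setlength{\tabcolsep}{7pt}
\begin{tabular}{lcccccc}
\hline
$q$ & 2 & 3 & 4 & 5 & 6 & 7\\
\hline
$n=3$ & 1 & 2 & 4 & 7 & 10 & 14\\
$n=4$ & 1 & 2 & 3 & 4 & 5 & 7\\
$n=5$ & 1 & 1 & 1 & 2 & 2 & 3\\
$n=6$ & 1 & 1 & 1 & 1 & 2 & 2\\
\hline
\end{tabular}
\end{table}

The criterion $C$ ignores the order of the cost-values. If only exact
ties matter, the measure can be chosen to prefer low costs.

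\begin{corollary}
Let $\Y\subset\dR$ and $R(n,q,m)=1$. Arbitrarily close to the measure
$\min\{y_1,\dots,y_m\}$ there is a measure $c$, strictly increasing in
each cost-value, with the following property. For every $p$, either NFL
holds at budget $m$, or some algorithm has a strictly smaller mean of
$c$ than uniform random search without repetition.
\end{corollary}

\begin{proof}
The strictly increasing measures form an open set. It contains
$\min_jy_j+\varepsilon\sum_jy_j$ for every $\varepsilon>0$. By
theorem~\ref{main:thm}(b), it thus contains decisive measures
arbitrarily close to the minimum. Let $c$ be one of them. The mean of
$c$ under random search is the average of $\E_a(c)$ over all
deterministic algorithms $a$. If no algorithm lies below this average,
all of them tie in $c$, and NFL holds.
\qed
\end{proof}

\section{Conclusion}

The non-uniform NFL-theorem assumes a tie in every performance measure.
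We have determined exactly how many mean values are needed for its
conclusion, both for exhaustive runs and for limited budgets. On all
but the smallest search spaces, one success probability is enough
precisely when $q\le\min\{m,n-1\}$. In that range it also bounds every
other difference between algorithms, up to a factor polynomial in the
budget. The best such factor remains open.

\end{document}
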